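\documentclass[final]{siamltex}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rea}{\mathrm{Re}\,A}
\newcommand{\Ima}{\mathrm{i}\,\mathrm{Im}\,A}
\newcommand{\dv}{\mathrm{div}\,}
\newtheorem{remark}[theorem]{Remark}
\title{Sharp Iteration Counts for the Diagonally Scaled Laplacian Preconditioner on Unstructured Finite Element Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The diagonally scaled Laplacian is analyzed as a preconditioner for linear Finite Element approximations of $\dv(-a\nabla u+\beta u)=f$ in $\Omega\subset\R^d$, $d\ge2$, with Dirichlet conditions and $\dv\beta\ge0$. Fix a finite $p\ge d$ with $p>2$, and let $\Lambda=|\Omega|^{1/d-1/p}\|\nabla\log a\|_{L^p}$. For $\beta=0$, on every shape-regular mesh and in exact arithmetic, $k$ preconditioned conjugate gradient steps reduce the energy norm of the error by the factor $(C\Lambda k^{-1/d})^k$. The constant depends only on $d$, $p$ and the shape regularity. It does not depend on the mesh size, the grading, the domain or the contrast $\sup a/\inf a$. A matching lower bound determines the worst-case number of iterations, up to a constant factor, for all $\Lambda$ and all tolerances $\delta\le1/4$. The upper bound extends to GMRES, with a P\'eclet number added to $\Lambda$. It also extends to the Krylov-accelerated PHSS method with exact half steps, where it depends on $\beta$ only through $\dv\beta$. The main step is a proof that the preconditioned eigenvalues below $1/2$ have product at least $\exp(-C\Lambda^d)$.
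\end{abstract}

\section{Introduction}\label{sec:intro}
We study the iterative solution of the linear systems produced by linear Finite Elements (FE) for the problem
\begin{equation}\label{eq:pde}
\left\{\begin{array}{l}
\dv(-a\nabla u+\beta u)=f\quad\text{in }\Omega\subset\R^d,\\
u_{|\partial\Omega}=0.
\end{array}\right.
\end{equation}
The preconditioner is $P=D^{1/2}LD^{1/2}$, where $L$ is the stiffness matrix of the Laplacian and the diagonal matrix $D$ makes the diagonal of $P$ equal to that of the diffusion matrix. One application of $P^{-1}$ costs one Poisson solve. We determine how many applications are needed in the worst case.

Scaling the Laplacian by $\sqrt a$ goes back to Concus and Golub \cite{CG}, and optimal scalings were studied by Greenbaum \cite{G92}. For $a\in C^2$ bounded away from zero and for uniform meshes, spectral equivalence and a strong cluster at $1$ were proved by Serra Capizzano and Tablino Possio \cite{S99,ST01}. Russo and Tablino Possio \cite{RT} extended these results to (\ref{eq:pde}), in connection with the Preconditioned Hermitian/Skew-Hermitian Splitting (PHSS) method \cite{BGN,BGST}. Equilateral meshes are treated in \cite{RST}. Both \cite{RT} and \cite{RST} observe numerically, without proof, the same behavior for unstructured meshes and less regular coefficients. More recently, Ladeck\'y et al.\ \cite{L25} have shown experimentally that this type of preconditioner, under the name Green--Jacobi, is very effective for smooth data of high contrast; their analysis is one-dimensional. Superlinear bounds for Galerkin discretizations of compact-equivalent operators are given in \cite{AK}, and are related to Laplace eigenvalues in \cite{FKLR}. To our knowledge, the dependence of the iteration count on the coefficient has not been determined, even on uniform meshes.

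We show that it is governed by the quantity
\begin{equation}\label{eq:Lambda}
\Lambda=|\Omega|^{1/d-1/p}\,\|\nabla\log a\|_{L^p(\Omega)},\qquad d\le p<\infty,\quad p>2 .
\end{equation}
For $d\ge3$ the critical exponent $p=d$ is allowed, and then $a$ may be unbounded and have infimum zero. Let $\beta=0$ and assume exact arithmetic. On every shape-regular mesh, $k$ steps of the Preconditioned Conjugate Gradient method (PCG) reduce the energy norm of the error by $(C\Lambda k^{-1/d})^k$ (Theorem \ref{th:conv}). This is sharp up to the constant (Theorem \ref{th:lower}). In the worst case over meshes, coefficients and data, the number of steps needed for a relative error $\delta\le1/4$ is therefore of the exact order
\begin{equation}\label{eq:count}
1+\Lambda^d+\frac{\log(1/\delta)}{\log\big(2+\Lambda^{-d}\log(1/\delta)\big)} .
\end{equation}
For instance, if $a=e^{t\phi}$ with a fixed Lipschitz function $\phi$ and $t\ge1$, a fixed accuracy is reached in $O(t^d)$ steps, which is polylogarithmic in the contrast. With the unscaled Laplacian the preconditioned eigenvalues fill the range of $a$ as the mesh is refined \cite{GMNS}, so the worst-case count grows like the square root of the contrast.

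When $\dv\beta\ge0$, the same upper bound holds for preconditioned GMRES after adding a P\'eclet number to $\Lambda$. For PHSS accelerated by GMRES, with exact half steps, only $\dv\beta$ enters. As by-products we obtain, on all shape-regular meshes, the clustering and optimality properties observed in \cite{RT,RST} for coefficients with Lipschitz logarithm.

The proof of the upper bound has two parts. The number of outliers is controlled by Cwikel's form of the Cwikel--Lieb--Rozenblum inequality \cite{Cw}. This is not enough, because a high peak of $a$ can create an exponentially small eigenvalue, as for Witten Laplacians \cite{HS}, and Krylov methods are sensitive to the product of all such eigenvalues. The main step, Theorem \ref{th:det}, bounds this product from below by $\exp(-C\Lambda^d)$. We cut $\Omega$ along the level sets of $a$, so that the energy has a triangular structure and the determinant can be estimated one piece at a time. A related slicing, along level sets of the solution, is used for noncoercive elliptic equations in \cite{BM}.

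Section \ref{sec:fem} fixes the FE setting, and section \ref{sec:methods} describes the iterative methods. Section \ref{sec:prec} gives the local properties of the preconditioner. Section \ref{sec:spectral} contains the spectral analysis and the convergence theorem, and section \ref{sec:lower} the examples showing sharpness. Section \ref{sec:complexity} discusses complexity and open questions.

\section{Finite Element approximation}\label{sec:fem}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded polyhedral domain, and fix $p$ as in (\ref{eq:Lambda}). We assume
\begin{equation}\label{eq:hyp}
\left\{\begin{array}{l}
a=e^{2g}\ \text{ with }\ g\in W^{1,p}(\Omega),\\
\beta\in W^{1,\infty}(\Omega;\R^d)\ \text{ with }\ \dv\beta\ge0 .
\end{array}\right.
\end{equation}
By Trudinger's inequality \cite{Tr}, $a$ and $1/a$ belong to $L^q(\Omega)$ for every $q<\infty$.

Let $\mathcal T=\{K\}$ be a conforming simplicial mesh in which the ratio of the diameter $h_K$ to the inradius is at most $\varsigma$ for every element. No quasi-uniformity or acuteness is required, and the mesh need not resolve $a$. \emph{Unless otherwise stated, $C$ and $c$ denote positive constants that depend only on $d$, $p$ and $\varsigma$.} We write $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|$ for the $L^2$ or Euclidean norm.

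Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $\varphi_z$ be the basis functions associated with the $n$ interior nodes $z$. The system matrix is $A=\Theta+\Psi$, where
\[
\Theta_{yz}=\int_\Omega a\nabla\varphi_z\cdot\nabla\varphi_y,\qquad
\Psi_{yz}=-\int_\Omega(\beta\cdot\nabla\varphi_y)\,\varphi_z .
\]
We identify $u\in V_h$ with its nodal vector $(u_z)$ and write $X[u]=u^TXu$. Let $a_K$ be the mean of $a$ on $K$. The symmetric part $\Rea$ satisfies
\begin{equation}\label{eq:ReA}
\Rea[u]=\Theta[u]+\frac12\int_\Omega\dv\beta\;u^2,\qquad \Theta[u]=\sum_Ka_K\int_K|\nabla u|^2 .
\end{equation}
The skew-symmetric part of $A$ is denoted by $\Ima$.

To measure the convection, define piecewise constant functions $c_1$ and $c_0$ by
\[
c_1|_K=\frac{\int_K|\beta|}{\int_Ka},\qquad c_0|_K=\left(\frac{\int_K\dv\beta}{\int_Ka}\right)^{1/2},
\]
and set $\Gamma_i=|\Omega|^{1/d-1/p}\|c_i\|_p$. On every mesh,
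\[
\Gamma_1\le|\Omega|^{1/d}\|\beta/a\|_\infty,\qquad \Gamma_0\le|\Omega|^{1/d}\|(\dv\beta)/a\|_\infty^{1/2}.
\]
A dilation of (\ref{eq:pde}) leaves $\Lambda$, $\Gamma_0$ and $\Gamma_1$ unchanged and multiplies all the matrices by a common factor. In the proofs we therefore take $|\Omega|=1$.

\section{Preconditioned HSS and Krylov methods}\label{sec:methods}
Let $P$ be symmetric positive definite. The PHSS method \cite{BGST} with parameter $\alpha=1$ for the system $Ax=b$ is
\begin{equation}\label{eq:phss}
\left\{\begin{array}{lcl}
(P+\Rea)\,x^{k+1/2}&=&(P-\Ima)\,x^k+b,\\
(P+\Ima)\,x^{k+1}&=&(P-\Rea)\,x^{k+1/2}+b .
\end{array}\right.
\end{equation}
Put $H=P^{-1/2}(\Rea)P^{-1/2}$, $S=P^{-1/2}(\Ima)P^{-1/2}$, and
\[
F=(I+H)^{-1}(I-H),\qquad U=(I-S)(I+S)^{-1}.
\]
The matrix $U$ is orthogonal, and the iteration matrix of (\ref{eq:phss}) is similar to $FU$. Its spectral radius is thus at most $\|F\|$.

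We consider three Krylov methods, without restarts and in exact arithmetic. For each one we define a matrix $T$ and a reduction factor $\varrho_k$ after $k$ steps. The residual is $r=b-Ax$.
\begin{enumerate}
\item[(a)] \emph{PCG}, for $\beta=0$. Here $T=H$, and $\varrho_k$ is the relative error in the energy norm.
\item[(b)] \emph{PGMRES}, that is, GMRES applied to $T=H+S$. Here $\varrho_k$ is the relative reduction of $\|r\|_{P^{-1}}$.
\item[(c)] \emph{Accelerated PHSS}, that is, GMRES applied to
\[
T=2(I+H)^{-1}(H+S)(I+S)^{-1}=I-FU .
\]
Each step requires the two solves in (\ref{eq:phss}), and $\varrho_k$ is the relative reduction of $\|(P+\Rea)^{-1}r\|_P$.
\end{enumerate}
In all three cases
\begin{equation}\label{eq:rho}
\varrho_k=\min\{\|q(T)y\|/\|y\|:\ \deg q\le k,\ q(0)=1\},
\end{equation}
where $y$ is the image of the initial error under an invertible linear map. In particular $\varrho_k\le1$, and $\varrho_k=0$ for $k\ge n$.

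We denote singular values by $s_1\ge s_2\ge\cdots$. The following lemma is a variant of Moret's bound \cite{Mo}.

\begin{lemma}\label{le:krylov}
Let $(T+T^T)/2\ge G$, where $G$ is positive definite with eigenvalues $\gamma_1\le\dots\le\gamma_n$. Then, for $k\le n$,
\[
\varrho_k\le\prod_{j=1}^k\frac{s_j(T-I)}{\gamma_j}.
\]
\end{lemma}
\begin{proof}
Run the Arnoldi process from $v_1=y/\|y\|$. If it stops within $k$ steps, then $\varrho_k=0$. Otherwise let $V=[v_1,\dots,v_k]$ and $T_k=V^TTV$, and let $h_{j+1,j}$ be the subdiagonal coefficients. The characteristic polynomial $\chi$ of $T_k$ satisfies $\chi(T)v_1=(\prod_{j\le k}h_{j+1,j})v_{k+1}$. Taking $q=\chi/\chi(0)$ gives
\[
\varrho_k\le\Big(\prod_{j\le k}h_{j+1,j}\Big)\Big/|\det T_k| .
\]
The matrix $[v_2,\dots,v_{k+1}]^T(T-I)V$ is triangular with diagonal entries $h_{j+1,j}$. Hence the numerator is at most $\prod_{j\le k}s_j(T-I)$. Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant. Hence $\det T_k\ge\det(V^TGV)$, which is at least $\gamma_1\cdots\gamma_k$ by interlacing.
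\end{proof}

\section{Preconditioning strategy}\label{sec:prec}
Let $L$ be the matrix $\Theta$ for $a\equiv1$. As in \cite{RT}, we take
\begin{equation}\label{eq:P}
P=D^{1/2}LD^{1/2},\qquad D=\mathrm{diag}(D_z),\quad D_z=\Theta_{zz}/L_{zz}.
\end{equation}
For $u\in V_h$, let $\tilde u\in V_h$ have the nodal values $D_z^{1/2}u_z$. Then $P[u]=\|\nabla\tilde u\|^2$.

For an interior node $z$, let $\omega_z$ be the support of $\varphi_z$ and let $h_z$ be its diameter. By shape regularity, $\omega_z$ consists of at most $C$ elements, each of volume at least $ch_z^d$, and it is star-shaped with respect to a ball of radius $ch_z$. Put
\[
\tau_z=\|\nabla g\|_{L^d(\omega_z)},\qquad b_h=\sum_z\frac{\tau_z}{h_z}\,1_{\omega_z}.
\]
H\"older's inequality gives $\tau_z\le Ch_z^{1-d/p}\|\nabla g\|_{L^p(\omega_z)}$. Almost every point lies in at most $d+1$ of the sets $\omega_z$, so, with $|\Omega|=1$,
\begin{equation}\label{eq:sumtau}
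\sum_z\tau_z^d\le C\Lambda^d,\qquad\|b_h\|_p\le C\Lambda .
\end{equation}

\begin{lemma}\label{le:local}
For every interior node $z$, every element $K\subset\omega_z$ and every $u\in V_h$,
\begin{gather}
a_K\le CD_z,\qquad\big|\sqrt{a_K/D_z}-1\big|\le C\min(1,\tau_z),\label{eq:loc1}\\
h_z^d\,\tilde u_z^2\le Ce^{C\tau_z^d}\int_{\omega_z}a\,u^2 .\label{eq:loc2}
\end{gather}
\end{lemma}
\begin{proof}
The number $D_z$ is a convex combination of the $a_K$, $K\subset\omega_z$, with weights $\int_K|\nabla\varphi_z|^2/L_{zz}\ge c$. This gives $a_K\le CD_z$.

If $\tau_z=0$, then $a$ is constant on $\omega_z$ and the claims are clear. Otherwise let $\bar g$ be the mean of $g$ on $\omega_z$, and put $X=|g-\bar g|/\tau_z$. Trudinger's inequality \cite{Tr} on $\omega_z$ states that the mean of $\exp((cX)^{d/(d-1)})$ is at most $C$. The same then holds on $K$.

If $\tau_z\ge1$, we use Young's inequality $2\tau_zX\le(cX)^{d/(d-1)}+C\tau_z^d$. If $\tau_z\le1$, Jensen's inequality bounds the mean of $(e^{2X})^{\tau_z}$ by $C^{\tau_z}$. In both cases
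\[
\frac1{|K|}\int_Ke^{2|g-\bar g|}\le M:=e^{C(\tau_z+\tau_z^d)}.
\]
Consequently the arithmetic and harmonic means of $a$ on $K$ lie in $[e^{2\bar g}/M,\ e^{2\bar g}M]$, and so does $D_z$. This proves the second inequality in (\ref{eq:loc1}) when $\tau_z\le1$. When $\tau_z>1$ it follows from the first one.

Finally, $u$ is affine on $K$, so
\[
|K|^2u_z^2\le C\Big(\int_K|u|\Big)^2\le C\int_Kau^2\int_Ka^{-1}\le C\,\frac{|K|M^2}{D_z}\int_Kau^2 .
\]
Since $M\le Ce^{C\tau_z^d}$, this is (\ref{eq:loc2}).
\end{proof}

We now compare the two energies element by element. Define linear maps from $V_h$ to $L^2(\Omega;\R^d)$ by
\[
\mathcal Gu=\nabla\tilde u,\qquad
\mathcal Eu|_K=\sqrt{a_K}\,\nabla u-\nabla\tilde u=\sum_{z\in K}\big(\sqrt{a_K/D_z}-1\big)\tilde u_z\nabla\varphi_z .
\]
Then $P[u]=\|\mathcal Gu\|^2$ and $\Theta[u]=\|(\mathcal G+\mathcal E)u\|^2$. By (\ref{eq:loc1}),
\begin{equation}\label{eq:E}
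\|\mathcal Eu\|^2\le C\sum_z\min(1,\tau_z)^2h_z^{d-2}\,\tilde u_z^2\le C\|b_h\tilde u\|^2 .
\end{equation}
The bound $a_K\le CD_z$ also gives
\begin{equation}\label{eq:max}
a_K|K|\max_Ku^2\le C\int_K\tilde u^2 .
\end{equation}

\section{Spectral analysis and clustering properties in the case of shape-regular meshes}\label{sec:spectral}
For $\kappa>0$, let $H^1_\kappa$ be the space $H^1(\R^d)$ with the norm $\|w\|_{1,\kappa}^2=\|\nabla w\|^2+\kappa^2\|w\|^2$. We use the following result.

\begin{theorem}\emph{\cite{Cw}}\label{th:cwikel}
Let $2<p<\infty$, $f\in L^p(\R^d)$ and $q\in L^{p,\infty}(\R^d)$. Then the operator $f(x)q(-\mathrm i\nabla)$ on $L^2(\R^d)$ is compact, and $s_j\le C\|f\|_p\|q\|_{p,\infty}\,j^{-1/p}$ with $C=C(d,p)$.
\end{theorem}

Take $q(\xi)=(|\xi|^2+\kappa^2)^{-1/2}$. Since $p\ge d$, we have $\|q\|_{p,\infty}^p\le C\kappa^{d-p}$. Multiplication by $f$ therefore satisfies
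\begin{equation}\label{eq:cw1}
s_j\big(f:H^1_\kappa\to L^2\big)\le C\Big(\frac{\kappa^{d-p}\|f\|_p^p}{j}\Big)^{1/p}.
\end{equation}
When $|\Omega|=1$, the $j$th Dirichlet eigenvalue of the Laplacian is at least $\kappa^2:=cj^{2/d}$, with $c=c(d)$ \cite{LY}. Thus $\|w\|_{1,\kappa}^2\le2\|\nabla w\|^2$ on a subspace of $H^1_0(\Omega)$ of codimension $j-1$. With this $\kappa$, (\ref{eq:cw1}) bounds $s_{2j-1}$ for the norm $\|\nabla w\|$ on $H^1_0(\Omega)$. After adjusting the constant, we obtain
\begin{equation}\label{eq:cw2}
s_j\big(f:H^1_0(\Omega)\to L^2\big)\le C\|f\|_p\,j^{-1/d}.
\end{equation}

First we count the outliers.

\begin{theorem}\label{th:cluster}
Assume \emph{(\ref{eq:hyp})}, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $P^{-1}\Rea$. For $j=1,\dots,n$,
\begin{equation}\label{eq:cluster}
\sqrt{\mu_j}\ge1-C\Lambda j^{-1/d},\qquad\sqrt{\mu_{n+1-j}}\le1+C(\Lambda+\Gamma_0)j^{-1/d}.
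\end{equation}
In particular, for $0<\varepsilon<1$, at most $C(\Lambda+\Gamma_0)^d\varepsilon^{-d}$ eigenvalues lie outside $(1-\varepsilon,1+\varepsilon)$. Moreover, with $x_j=(\Lambda+\Gamma_1)j^{-1/d}$,
\begin{equation}\label{eq:sv}
s_j(H+S-I)+s_j(S)\le Cx_j(1+x_j).
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{eq:ReA}), (\ref{eq:E}) and (\ref{eq:max}),
\[
P[u]^{1/2}-C\|b_h\tilde u\|\le\Rea[u]^{1/2}\le P[u]^{1/2}+C\|(b_h+c_0)\tilde u\| .
\]
By (\ref{eq:cw2}), for each $f$ there is a subspace of $V_h$ of codimension at most $j-1$ on which $\|f\tilde u\|\le C\|f\|_p\,j^{-1/d}P[u]^{1/2}$. The Courant--Fischer theorem and (\ref{eq:sumtau}) give (\ref{eq:cluster}). The count follows, because $|\mu-1|\ge\varepsilon$ implies $|\sqrt\mu-1|\ge\varepsilon/3$.

Next define
\[
\mathcal Zu|_K=-\frac1{\sqrt{a_K}\,|K|}\int_K\beta u .
\]
Then $v^T\Psi u=(\mathcal Zu,(\mathcal G+\mathcal E)v)_{L^2}$, and $\|\mathcal Zu\|\le C\|c_1\tilde u\|$ by (\ref{eq:max}). Equip $V_h$ with the inner product defined by $P$. Then $\mathcal G$ is an isometry, $s_j(\mathcal E)+s_j(\mathcal Z)\le Cx_j$ by (\ref{eq:cw2}), and
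\[
P^{-1}A-I=\mathcal G^*(\mathcal E+\mathcal Z)+\mathcal E^*\mathcal G+\mathcal E^*(\mathcal E+\mathcal Z).
\]
The inequalities $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ and $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$ give the bound for $H+S-I$. The bound for $S$, which is its skew-symmetric part, follows in the same way.
\end{proof}

The first inequality in (\ref{eq:cluster}) gives no information on the smallest $C\Lambda^d$ eigenvalues. The next theorem shows that their logarithms sum to at most $C\Lambda^d$ in absolute value.

\begin{theorem}\label{th:det}
Assume \emph{(\ref{eq:hyp})}, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $P^{-1}\Theta$. Then
\begin{equation}\label{eq:det}
\prod_{\lambda_j\le1/2}\lambda_j\ \ge\ \exp(-C\Lambda^d).
\end{equation}
The same bound holds for the eigenvalues of $P^{-1}\Rea$.
\end{theorem}
\begin{proof}
If $\Lambda=0$, then $P=\Theta$. So let $\kappa=\Lambda>0$, and define
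\[
B=(|\nabla g|+b_h+\kappa)1_\Omega,\qquad \mathcal V[u]=\int_\Omega B^2a\,u^2 .
\]
By (\ref{eq:sumtau}), $\|B\|_p\le C\Lambda$. The form $\mathcal V$ is finite on $V_h$, because $p>2$ and $a\in L^q$ for all $q<\infty$. We shall add positive semidefinite forms to $\Theta$ until the sum dominates $\mathcal V$, and then $P$, keeping track of the determinant.

\emph{Step 1: a triangular decomposition.}
For $\nu=(k,i)\in\mathbb Z^2$, let
\[
\Omega_\nu=\{x\in\Omega:\ k\le\kappa x_1<k+1,\ \ i\le g(x)<i+1\},
\]
\[
\Theta_\nu[u]=\int_{\Omega_\nu}a|\nabla u|^2,\qquad\mathcal V_\nu[u]=\int_{\Omega_\nu}B^2a\,u^2 .
\]
We order the indices lexicographically, first by $k$ and then by $i$.

Let $\theta(t)=\min(1,\max(0,t+1))$, which vanishes for $t\le-1$ and equals $1$ for $t\ge0$. For $u\in V_h$ put
\[
w_\nu=e^i\,\theta(g-i)\,\theta(\kappa x_1-k)\,u\ \in H^1_0(\Omega),\qquad
N_\nu[u]=\int_{\{\kappa x_1<k+1\}}|\nabla w_\nu|^2,
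\]
where $w_\nu$ is extended by zero. The function $w_\nu$ vanishes unless $g>i-1$ and $\kappa x_1>k-1$. On this set,
\[
|\nabla w_\nu|\le e^i\Big(|\nabla u|+|\nabla g|\,|u|\,1_{\{g<i\}}+\kappa|u|\,1_{\{\kappa x_1<k\}}\Big).
\]
Where $j\le g<j+1$ we have $e^{2i}\le e^{2(i-j)}a$. Therefore
\begin{equation}\label{eq:tri}
N_{k,i}\le C\,\mathcal V_{k,i-1}+C\sum_{j\ge i-1}e^{2(i-j)}\big(\Theta_{k,j}+\Theta_{k-1,j}+\mathcal V_{k-1,j}\big).
\end{equation}
Every $\mathcal V$-term on the right has an index strictly preceding $(k,i)$. Also, when (\ref{eq:tri}) is summed over all $(k,i)$, each term receives a total coefficient of at most $C$. Hence, for every $\nu$,
\begin{equation}\label{eq:tri2}
\sum_{\nu'\le\nu}N_{\nu'}\le C_1\Big(\Theta+\sum_{\nu'<\nu}\mathcal V_{\nu'}\Big).
\end{equation}
In particular all these sums are finite.

\emph{Step 2: the finite rank part of each piece.}
Restrict $w_\nu$ to the half-space $\kappa x_1<k+1$, and let $\hat w_\nu$ be its even reflection across the boundary of that half-space. The restriction vanishes for $\kappa x_1\le k-1$. Poincar\'e's inequality in the variable $x_1$ then gives
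\begin{equation}\label{eq:poinc}
\|\hat w_\nu\|_{1,\kappa}^2\le CN_\nu[u].
\end{equation}
On $\Omega_\nu$ we have $\hat w_\nu=e^iu$ and $a\le e^{2i+2}$. So $\mathcal V_\nu[u]\le\|f_\nu\hat w_\nu\|^2$, where $f_\nu=eB\,1_{\Omega_\nu}$.

Let $t_j$ be the singular values of $f_\nu:H^1_\kappa\to L^2$, and let $e_j\in H^1_\kappa$ be corresponding orthonormal singular vectors. By (\ref{eq:cw1}),
\begin{equation}\label{eq:m}
t_j\le C(m_\nu/j)^{1/p},\qquad m_\nu:=\kappa^{d-p}\int_{\Omega_\nu}B^p,\qquad\sum_\nu m_\nu\le C\Lambda^d .
\end{equation}
For a threshold $\eta>0$, define a quadratic form on $V_h$ by
\[
R_\nu[u]=\sum_{t_j>\eta}t_j^2\,\langle\hat w_\nu,e_j\rangle_{1,\kappa}^2 .
\]
By (\ref{eq:poinc}),
\begin{equation}\label{eq:split}
\mathcal V_\nu\le R_\nu+C_2\eta^2N_\nu .
\end{equation}
Fix $\eta$ by $C_1C_2\eta^2=1/2$. By (\ref{eq:m}), the sum defining $R_\nu$ has at most $Cm_\nu$ terms. In particular, only finitely many $R_\nu$ are nonzero. Put
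\[
Y_\nu=\Theta+\sum_{\nu'<\nu}R_{\nu'},\qquad Y=\Theta+\sum_\nu R_\nu .
\]
Inserting (\ref{eq:split}) into (\ref{eq:tri2}) and absorbing the $N$-terms, we find
\begin{equation}\label{eq:absorb}
\sum_{\nu'\le\nu}N_{\nu'}\le2C_1Y_\nu .
\end{equation}
Summing (\ref{eq:split}) over all $\nu$ and using (\ref{eq:absorb}) then gives
\begin{equation}\label{eq:VY}
\mathcal V\le CY .
\end{equation}

\emph{Step 3: the determinant of $Y$.}
By (\ref{eq:poinc}) and (\ref{eq:absorb}), the map $u\mapsto\hat w_\nu$ has norm at most $C$ from $(V_h,Y_\nu)$ to $H^1_\kappa$. So the $j$th largest eigenvalue of $Y_\nu^{-1}R_\nu$ is at most $Ct_j^2$, and at most $Cm_\nu$ of these eigenvalues are nonzero. Hence
\[
\log\frac{\det(Y_\nu+R_\nu)}{\det Y_\nu}\le\int_0^{Cm_\nu}\log\Big(1+C(m_\nu/x)^{2/p}\Big)dx\le Cm_\nu .
\]
The left-hand sides telescope over the finitely many nonzero $R_\nu$. By (\ref{eq:m}),
\begin{equation}\label{eq:detY}
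\log\det(\Theta^{-1}Y)\le C\Lambda^d .
\end{equation}

\emph{Step 4: from $Y$ to $P$.}
Let $r_z[u]=h_z^{d-2}\tilde u_z^2$, which is a form of rank one. By (\ref{eq:E}),
\[
P\le2\Theta+C\sum_z\min(1,\tau_z)^2\,r_z .
\]
Since $B\ge\tau_z/h_z$ on $\omega_z$, inequality (\ref{eq:loc2}) gives
\[
\tau_z^2\,r_z[u]\le Ce^{C\tau_z^d}\int_{\omega_z}B^2a\,u^2 .
\]
The nodes with $\tau_z\le1$ therefore contribute at most $C\mathcal V\le CY$ in total. Thus
\[
P\le C_3Y',\qquad Y':=Y+\sum_{\tau_z>1}r_z .
\]
For a node with $\tau_z>1$, the same estimate and (\ref{eq:VY}) give $r_z\le Ce^{C\tau_z^d}Y$. Adding this rank one form to any matrix that dominates $Y$ multiplies the determinant by at most $1+Ce^{C\tau_z^d}\le e^{C'\tau_z^d}$. By (\ref{eq:sumtau}) and (\ref{eq:detY}),
\[
\log\det(\Theta^{-1}Y')\le C\Lambda^d .
\]

Let $\lambda_1'\le\dots\le\lambda_n'$ be the eigenvalues of $(Y')^{-1}\Theta$. They are at most $1$, and their product is at least $e^{-C\Lambda^d}$. The Courant--Fischer theorem gives $\lambda_j\ge\lambda_j'/C_3$. Hence, for every $J\le n$,
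\[
\lambda_1\cdots\lambda_J\ge C_3^{-J}e^{-C\Lambda^d}.
\]
Take for $J$ the number of eigenvalues $\lambda_j\le1/2$. By Theorem \ref{th:cluster} with $\beta=0$, we have $J\le C\Lambda^d$, and (\ref{eq:det}) follows. The last claim holds because $\mu_j\ge\lambda_j$ for all $j$.
\end{proof}

The two spectral estimates now give the convergence rate.

\begin{theorem}\label{th:conv}
Assume \emph{(\ref{eq:hyp})}, and let $P$ be defined by \emph{(\ref{eq:P})}. Put $\Lambda_*=\Lambda$ for PCG, $\Lambda_*=\Lambda+\Gamma_1$ for PGMRES, and $\Lambda_*=\Lambda+\Gamma_0$ for accelerated PHSS. Then, for all data and all $k\ge1$,
\begin{equation}\label{eq:conv}
\varrho_k\le\big(C\Lambda_*\,k^{-1/d}\big)^k,\qquad C=C(d,p,\varsigma).
\end{equation}
Moreover, the spectral radius of the stationary PHSS iteration \emph{(\ref{eq:phss})} is at most
\[
1-\min\Big\{\tfrac12e^{-C\Lambda^d},\ \big(1+C(\Lambda+\Gamma_0)\big)^{-2}\Big\}.
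\]
\end{theorem}
\begin{proof}
Since $\varrho_k\le1$ and we may take $C\ge1$, it suffices to treat $\Lambda_*^d\le k\le n$. Put $x_j=\Lambda_*j^{-1/d}$. Then
\begin{equation}\label{eq:prod}
\prod_{j\le k}x_j\le\big(e\Lambda_*k^{-1/d}\big)^k,\qquad\sum_{j\le k}x_j\le2\Lambda_*k^{1-1/d}\le2k .
\end{equation}
By Theorem \ref{th:det},
\begin{equation}\label{eq:prod2}
\prod_{j\le k}\min(1,\mu_j)\ge2^{-k}e^{-C\Lambda^d}\ge e^{-Ck}.
\end{equation}

For PCG and PGMRES, apply Lemma \ref{le:krylov} with $G=H$. The numerator is estimated by (\ref{eq:sv}) and (\ref{eq:prod}), using $1+x_j\le e^{x_j}$. The denominator is estimated by (\ref{eq:prod2}). This gives (\ref{eq:conv}).

For accelerated PHSS we have $T=I-FU$, and
\[
y^TTy\ge\|y\|^2-\|Fy\|\,\|y\|\ge\tfrac12\,y^T(I-F^2)y .
\]
So we may take $G=(I-F^2)/2$. Its eigenvalues are
\[
\frac{2\mu}{(1+\mu)^2}\ge\frac{\min(1,\mu)}{2\max(1,\mu)},\qquad\mu\in\{\mu_1,\dots,\mu_n\}.
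\]
By (\ref{eq:prod2}), (\ref{eq:cluster}) and (\ref{eq:prod}), the product of any $k$ of them is at least
\[
2^{-k}e^{-Ck}\prod_{j\le k}(1+Cx_j)^{-2}\ge e^{-C'k}.
\]
The singular values of $T-I=-FU$ are the numbers $|1-\mu|/(1+\mu)\le2|1-\sqrt\mu|$. Hence $s_j(T-I)\le Cx_j$ by (\ref{eq:cluster}), and Lemma \ref{le:krylov} again gives (\ref{eq:conv}).

Finally, $1-\|F\|\ge\min(\mu_1,1/\mu_n)$. We bound $\mu_1$ from below by Theorem \ref{th:det} and $\mu_n$ from above by (\ref{eq:cluster}).
\end{proof}

The matrices $\Theta$ and $P$ depend on $a$ only through the numbers $a_K$. This allows us to treat discontinuous coefficients, as well as quadrature in the diffusion term.

\begin{corollary}\label{co:rough}
Let $a_K>0$ be arbitrary numbers, and put
\[
o_K=\max_{K'\cap K\ne\emptyset}\Big|\log\frac{a_K}{a_{K'}}\Big|,\qquad
\Lambda_h=|\Omega|^{1/d-1/p}\Big(\sum_Kh_K^{d-p}\,o_K^p\Big)^{1/p}.
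\]
Then Theorems \emph{\ref{th:cluster}}, \emph{\ref{th:det}} and \emph{\ref{th:conv}} hold for the piecewise constant coefficient $(a_K)$, with $\Lambda_h$ in place of $\Lambda$.
\end{corollary}
\begin{proof}
Let $\ell$ be the continuous piecewise linear function with the value $\min_{K\ni z}\log a_K$ at each vertex $z$. On $K$ we have $\log a_K-o_K\le\ell\le\log a_K$. Let $\chi_K$ be the product of the barycentric coordinates of $K$. The mean of $e^{\ell+t\chi_K}$ on $K$ is at most $a_K$ for $t=0$, and by Jensen's inequality it is at least $a_K$ for $t=Co_K$. So it equals $a_K$ for some $t_K\in[0,Co_K]$.

The coefficient $\exp(\ell+\sum_Kt_K\chi_K)$ produces the same matrices and the same $\Gamma_i$ as $(a_K)$. Its logarithm is continuous and has gradient at most $Co_K/h_K$ on $K$. The three theorems apply to it.
\end{proof}

\section{Worst-case examples}\label{sec:lower}
In this section $\beta=0$ and $\Omega=(0,1)^d$. All the meshes belong to two quasi-uniform families whose shape constants depend only on $d$. We show that eigenvalues in $(0,1]$ can be prescribed freely, at a cost in $\Lambda$ given by their logarithms. The use of symmetry to produce compactly supported eigenvectors is borrowed from analysis on fractals \cite{BK}.

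\begin{lemma}\label{le:place}
Let $\xi_0,\dots,\xi_k\in(0,1]$, $k\ge1$.
\begin{enumerate}
\item[\emph{(i)}] There are a mesh with $O(k)$ nodes and a coefficient $a\in C^\infty(\overline\Omega)$ such that every $\xi_j$ is an eigenvalue of $P^{-1}\Theta$, and
\begin{equation}\label{eq:cost}
\Lambda^p\le Ck^{p/d-1}\sum_{j=0}^k\log^p(1/\xi_j).
\end{equation}
\item[\emph{(ii)}] Let $p=d\ge3$ and $\varepsilon>0$. There is a coefficient $a\in C^\infty(\overline\Omega)$ satisfying \emph{(\ref{eq:cost})} such that, on every sufficiently fine uniform Kuhn triangulation, $P^{-1}\Theta$ has an eigenvalue within $2\varepsilon$ of each $\xi_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts use the following consequence of the intermediate value theorem. Suppose that $\lambda(t)$ is continuous on $[0,\infty)$, that $\lambda(0)=1$, that $\lambda(t)\le1-ct$ for small $t$, and that $\lambda(t)\le Ce^{-ct}$ for $t\ge1$. Then every $\xi\in(0,1]$ equals $\lambda(t)$ for some $t\le C'\log(1/\xi)$.

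(i) The barycentric subdivision of a cube consists of $2^dd!$ simplices, which we call chambers. The symmetry group of the cube permutes them simply transitively.

We triangulate a reference chamber by $d+1$ successive insertions of a barycenter. The first new node is the barycenter $z_0$ of the chamber. For $i\ge1$, the node $z_i$ is the barycenter of an element containing $z_0,\dots,z_{i-1}$. No node is added on the boundary of the chamber. The result contains the element $K_0=[z_0,\dots,z_d]$, and an element $K_1$ whose only interior node is $z_0$. Let $\hat L$, $\hat\Theta$ and $\hat P$ be the matrices, of order $d+1$, of the Dirichlet problem on the chamber. Let $\hat L^K$ be the contribution of the element $K$ to $\hat L$.

Suppose that $a_K=1+\eta$ for one element $K$ and that all other means equal $1$. With $W=\mathrm{diag}(\hat L^K_{ii}/\hat L_{ii})$, we have
\[
\hat\Theta-\hat P=\eta M_K+O(\eta^2),\qquad M_K=\hat L^K-\tfrac12(W\hat L+\hat LW).
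\]
The matrix $M_K$ has zero diagonal. If $\hat L_{0j}\ne0$ for some $j\ne0$, then $(M_{K_1})_{0j}=-\frac12W_{00}\hat L_{0j}\ne0$. Otherwise $(M_{K_0})_{0j}=\hat L^{K_0}_{0j}$ for all $j\ne0$, and these entries have the nonzero sum $-\hat L^{K_0}_{00}$. So $M_{K_*}\ne0$ for some element $K_*$. Having trace zero, $M_{K_*}$ has a negative eigenvalue.

Choose smooth, nonnegative, nonzero functions $\psi_*$ and $\psi_0$ with compact supports in the interiors of $K_*$ and $K_0$. Set
\[
\log a_t=\min(t,1)\,\psi_*+\max(t-1,0)\,\psi_0 ,
\]
so that $|\nabla\log a_t|\le Ct$. Let $\lambda(t)$ be the smallest eigenvalue of $\hat P^{-1}\hat\Theta$. By the choice of $K_*$, we have $\lambda(t)\le1-ct$ for small $t$. For $t\ge1$ we test with the vector of ones, whose gradient vanishes on $K_0$. Its $\hat\Theta$-energy is at most $C$, and its $\hat P$-energy is at least $ca_{K_0}\ge ce^{c(t-1)}$. Hence $\xi_j=\lambda(t_j)$ for some $t_j\le C\log(1/\xi_j)$.

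Divide $\Omega$ into $m^d$ equal cubes, where $m=\lceil(k+1)^{1/d}\rceil$. In each cube, transport the reference triangulation to all the chambers by symmetry. This gives a conforming mesh. In the $j$th cube, $0\le j\le k$, transport $a_{t_j}$ in the same way, and put $a=1$ in the other cubes. Then
\[
\|\nabla\log a\|_p^p\le Cm^{p-d}\sum_jt_j^p,
\]
which is (\ref{eq:cost}).

Take an eigenvector for $\xi_j$ in one chamber of the $j$th cube. Extend it to the cube by $u(\gamma x)=(\det\gamma)\,u(x)$, where $\gamma$ runs over the symmetries of the cube, and extend it by zero outside. The equation $\Theta u=\xi_jPu$ holds at every node that is interior to a chamber. Any other node $z$ of this cube has coordinates in $\{0,\pm1\}$ in the frame where the cube is $[-1,1]^d$. Since $d\ge2$, it is fixed by a reflection of the cube. Under this reflection $u$ and $\tilde u$ are odd, while $a$ and the restriction of $\varphi_z$ to the cube are even. Hence $(\Theta u)_z=0$ and $(Pu)_z=D_z^{1/2}(L\tilde u)_z=0$. At nodes outside the cube both sides vanish as well. So $\xi_j$ is an eigenvalue.

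(ii) Fix $\psi\in C_c^\infty(\R^d)$ equal to $1$ on the unit ball. Let $\dot H^1$ be the completion of $C_c^\infty(\R^d)$ in the norm $\|\nabla w\|$. By Sobolev's inequality, the form
\[
Q_t[w]=\|\nabla w-tw\nabla\psi\|^2
\]
defines a bounded self-adjoint operator on $\dot H^1$ that depends continuously on $t$. Let $\lambda(t)$ be the bottom of its spectrum.

The derivative of $Q_t[w]$ at $t=0$ is $\int w^2\Delta\psi$, which is negative for a suitable $w$. So $\lambda(t)\le1-ct$ for small $t$. Next take $w=e^{t\psi}u$, with a fixed $u\in C_c^\infty$ equal to $1$ on the support of $\psi$. Then $Q_t[w]=\|\nabla u\|^2$, while $\|\nabla w\|^2\ge ce^{2t}$ by Sobolev's inequality. Hence $\xi_j=\lambda(t_j)$ for some $t_j\le C\log(1/\xi_j)$.

Each $\xi_j$ is thus an approximate eigenvalue. So there is a nonzero $w_j\in C_c^\infty$ with
\[
|Q_{t_j}(w_j,w')-\xi_j(\nabla w_j,\nabla w')|\le\varepsilon\|\nabla w_j\|\,\|\nabla w'\|\quad\text{for all }w'\in\dot H^1 .
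\]
Dilate and translate the pairs $(\psi,w_j)$ so that their supports lie in disjoint balls inside $\Omega$, and let $g$ be the sum of the resulting copies of $t_j\psi$. The $L^d$ norm of a gradient is invariant under dilations, so $a=e^{2g}$ satisfies (\ref{eq:cost}). The displayed inequality is invariant as well, and it involves $g$ only on the support of $w_j$. It now reads
\begin{equation}\label{eq:quasi}
\Big|\int_\Omega a\nabla\frac{w_j}{\sqrt a}\cdot\nabla\frac{w'}{\sqrt a}-\xi_j\int_\Omega\nabla w_j\cdot\nabla w'\Big|\le\varepsilon\|\nabla w_j\|\,\|\nabla w'\|,\qquad w'\in H^1_0(\Omega).
\end{equation}

Let the mesh size $h$ tend to zero with $a$ fixed. On a uniform Kuhn mesh each $\omega_z$ is symmetric about $z$, so $D_z=a(z)(1+O(h^2))$. The interpolation estimate on each element then gives
\[
\|\nabla(\sqrt a\,v-\tilde v)\|\le C_ah\|v\|_{H^1}\le C_a'h\,P[v]^{1/2},\qquad v\in V_h,
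\]
where the last step uses (\ref{eq:cluster}). Let $u$ be the nodal interpolant of $w_j/\sqrt a$. Then $u\to w_j/\sqrt a$ and $\tilde u\to w_j$ in $H^1$. Taking $w'=\sqrt a\,v$ in (\ref{eq:quasi}), we obtain for small $h$
\[
|v^T(\Theta-\xi_jP)u|\le2\varepsilon\,P[u]^{1/2}P[v]^{1/2}\quad\text{for all }v\in V_h .
\]
Hence $P^{-1}\Theta$ has an eigenvalue within $2\varepsilon$ of $\xi_j$.
\end{proof}

\begin{theorem}\label{th:lower}
There is $c=c(d,p)>0$ with the following property. For each of the methods \emph{(a)}--\emph{(c)}, every $\Lambda_0>0$ and every $k\ge1$, there are a smooth coefficient with $\Lambda\le\Lambda_0$, a mesh of the unit cube with shape constant depending only on $d$, and a right-hand side such that, for $\beta=0$,
\begin{equation}\label{eq:lower}
\varrho_k\ge\tfrac12\min\big\{1,\ c\Lambda_0k^{-1/d}\big\}^k .
\end{equation}
If $p=d\ge3$, the coefficient can be chosen so that \emph{(\ref{eq:lower})} holds, for a suitable right-hand side, on every sufficiently fine uniform Kuhn mesh.
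\end{theorem}
\begin{proof}
We use the classical extremal data for polynomial iterations \cite{G79}. Suppose that the symmetric matrix $T$ has distinct positive eigenvalues $\xi_0,\dots,\xi_k$. Let $l_j$ be the values at $0$ of the corresponding Lagrange polynomials. Choose $y$ with components $|l_j|^{1/2}$ along the unit eigenvectors. Every $q$ admissible in (\ref{eq:rho}) satisfies $\sum_jl_jq(\xi_j)=1$, so the Cauchy--Schwarz inequality gives
\[
\varrho_k\ge1\Big/\sum_j|l_j| .
\]
For $0<\sigma<1$ take $\xi_j=\sigma+(1-\sigma)\sin^2(j\pi/2k)$, the extremal points of the Chebyshev polynomial of degree $k$ on $[\sigma,1]$. The signs of the $l_j$ alternate. So $\sum_j|l_j|$ is the modulus of that polynomial at $0$, and
\begin{equation}\label{eq:cheb}
1\Big/\sum_j|l_j|\ \ge\ \Big(\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\Big)^k .
\end{equation}
For methods (a) and (b) we have $T=H$, and Lemma \ref{le:place}(i) provides these eigenvalues. For method (c) we have $T=2H(I+H)^{-1}$. In that case we prescribe $\xi_j/(2-\xi_j)\ge\xi_j^2$ instead, which at most doubles the logarithms in (\ref{eq:cost}).

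We make two choices of $\sigma$. First let $\sigma=(8k)^{-2}$. The right side of (\ref{eq:cheb}) is then at least $3/4$. Since $\xi_j\ge(j/k)^2$ for $j\ge1$, we have $\sum_j\log^p(1/\xi_j)\le Ck$, and so $\Lambda\le C_4k^{1/d}$.

Next let $\sigma=1-\eta$ with $0<\eta\le1/2$. The right side of (\ref{eq:cheb}) is at least $(\eta/4)^k$. Since $\log(1/\xi_j)\le2\eta$, we have $\Lambda\le C_4\eta k^{1/d}$, after enlarging $C_4$.

If $\Lambda_0\ge C_4k^{1/d}$, we use the first choice. Otherwise we use the second, with $\eta=\Lambda_0/(2C_4k^{1/d})$. This proves (\ref{eq:lower}), with strict inequality. Since $\sum_j|l_j|$ depends continuously on the $\xi_j$, the last claim follows from Lemma \ref{le:place}(ii) with $\varepsilon$ small enough.
\end{proof}

\section{Complexity issues and perspectives}\label{sec:complexity}
A step of PCG or PGMRES requires one solve with $L$, products with sparse or diagonal matrices, and the usual vector operations. The following corollary therefore counts Poisson solves.

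\begin{corollary}\label{co:count}
Fix $d$ and $p$, and fix $\varsigma$ large enough to admit the meshes of section \emph{\ref{sec:lower}}. Let $\Lambda_0>0$ and $0<\delta\le1/4$. Consider all domains, meshes and right-hand sides, and all coefficients with $\Lambda\le\Lambda_0$, with $\beta=0$. The largest number of PCG steps needed to reach $\varrho_k\le\delta$ lies between $c$ and $C$ times
\[
1+\Lambda_0^d+\frac{\log(1/\delta)}{\log\big(2+\Lambda_0^{-d}\log(1/\delta)\big)} .
\]
When $\dv\beta\ge0$, the upper bound holds for PGMRES if $\Lambda+\Gamma_1\le\Lambda_0$, and for the outer steps of accelerated PHSS if $\Lambda+\Gamma_0\le\Lambda_0$.
\end{corollary}
\begin{proof}
By (\ref{eq:conv}), $k$ steps suffice when $k\log\big(k/(C\Lambda_0)^d\big)\ge d\log(1/\delta)$. By (\ref{eq:lower}) and the inequality $2\delta\le\delta^{1/2}$, they can suffice for all problems only if $k\log\big(k/(c\Lambda_0)^d\big)\ge\frac d2\log(1/\delta)$. The solution $x>1$ of $x\log x=y$ is of order $1+y/\log(2+y)$, uniformly for $y>0$. Both bounds follow.
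\end{proof}

For a fixed Lipschitz $\log a$ and a fixed $\beta$, Theorem \ref{th:conv} bounds the PHSS convergence factor away from $1$ on every shape-regular family of meshes. Theorem \ref{th:cluster} gives strong clusters for both preconditioned parts of $A$. With the convection term integrated exactly, this covers the $C^2$, $C^1$ and $C^0$ test coefficients of \cite{RT}, on structured and unstructured meshes alike. For the piecewise constant coefficient tested there, $d=2$ and $\Lambda_h^2=O(h^{-2+2/p})$ for every $p>2$. Corollary \ref{co:rough} then bounds the number of outliers by $O(h^{-1-\varepsilon})$ for every $\varepsilon>0$, in agreement with the growth like $h^{-1}$ in the tables of \cite{RT}.

The results have some limits. They concern exact arithmetic and exact solves, and we report no numerical experiments. For divergence-free fields the number of outer steps of accelerated PHSS is bounded independently of $\beta$, but the cost of its skew-symmetric half step may still depend on $\beta$. Sharpness is proved with respect to $\Lambda$, and not with respect to $\Gamma_0$ or $\Gamma_1$. It is a worst-case statement, so a particular smooth coefficient may give much faster convergence. For $p>d$, our extremal coefficients vary on the scale of the mesh.

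The endpoint $p=d=2$ is not covered. Nor are periodic boundary conditions and linear elasticity, which form the setting of \cite{L25}. The proof of Theorem \ref{th:det} uses no maximum principle, so an extension to these problems seems a reasonable next step.

\end{document}
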